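# Adding crisp constraints to tractable soft constraint problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimisation problems usually mix crisp constraints, which must be satisfied, with soft constraints, which express preferences. Cooper and Živný showed that binary crisp constraints with polynomially many dead ends can be added to any conservative tractable class of soft constraints without losing tractability. We ask which classes of crisp constraints have this property. We answer the question for all hereditary classes (those defined by forbidden substructures) of bounded arity and bounded domain size. The answer depends on one parameter, the number of *independent knots*. If it is bounded, the solution set of each instance contains only polynomially many maximal Cartesian products, these can be listed in polynomial time, and tractability is always preserved. If it is unbounded, adding submodular soft constraints gives an NP-hard problem. For binary constraints over unbounded domains, we prove a polynomial/NP-hard dichotomy for classes with one forbidden substructure, and a quasi-polynomial/NP-hard dichotomy for all hereditary classes.

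## 1 Introduction

In a constraint satisfaction problem (CSP) we must give values to variables while avoiding certain forbidden combinations. In the valued problem (VCSP) there are also costs, whose sum is to be minimised. Tractable cases have been obtained by restricting the way constraints interact [1], by restricting the cost functions [2], and by *hybrid* restrictions which involve both [3].

Hybrid classes are often defined by forbidding small configurations. Complete classifications are known for negative patterns [4], for patterns with two constraints [5], and for the order types of the costs in a triangle [6]. Each of these concerns configurations of a particular shape.

Cooper and Živný [3, Section 4] gave another source of hybrid classes. Call a class of VCSP instances *conservative* if it is closed under restricting domains. They showed that binary crisp constraints with polynomially many dead ends can be added to *any* conservative tractable class. The reason is that the feasible solutions then form a union of polynomially many Cartesian products, which we call *boxes*. Inside a box the crisp constraints can be ignored.

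This suggests a question which, to our knowledge, has not been considered. Exactly which classes of crisp constraints can be added to every conservative tractable class? In particular, is a small union of boxes the only possible reason?

Two classical results bear on this question. Natarajan's extension of the Sauer–Shelah lemma [7] implies that a hereditary class has polynomially many *solutions* if, and only if, it does not contain arbitrarily many unconstrained Boolean variables. Closer to our work is a theorem of Alekseev [8], Balas and Yu [9], and Farber, Hujter and Tuza [10]: graphs whose induced matchings have bounded size have polynomially many maximal independent sets. This settles the case in which every constraint has the form $\neg x\vee\neg y$. That case is special because each variable has a value which conflicts with nothing. The main difficulty in general is that no such values exist.

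**Contributions** We introduce the notion of *independent knots* and show that it governs the question.

First, we classify all hereditary classes of bounded arity and bounded domain size (Theorem 4.8). If the number of independent knots is bounded, there are polynomially many maximal boxes, and the class can be added to every conservative tractable class. Otherwise exponentially many boxes are needed, and adding submodular costs is NP-hard. For binary constraints there are exactly two minimal hard classes.

Second, we consider binary classes defined by one forbidden substructure, with no bound on domain size. We determine which substructures give tractability and which give NP-hardness (Theorem 5.2).

Finally, for all hereditary binary classes with a bounded number of independent knots, again with no bound on domain size, we construct a backtracking search tree of quasi-polynomial size (Theorem 5.4). We do not know whether polynomially many boxes suffice in this generality.

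Section 2 gives definitions, and Section 3 introduces knots with some examples. Section 4 proves the main dichotomy. Section 5 treats unbounded domains, and Section 6 lists open problems.

## 2 Preliminaries

A CSP instance $\mathcal P$ has variables $v_1,\dots,v_n$ with non-empty finite domains $D_1,\dots,D_n$. We take the domains to be disjoint, so that a value determines its variable. We write $N$ for the total number of values, and assume $N\ge2$ in all bounds.

An *assignment* is a set of values with at most one from each domain. Its *scope* is the set of variables it assigns. The constraints are given as a list of non-empty assignments called *nogoods*. An assignment is *consistent* if it contains no nogood, and a *solution* is a consistent assignment to all variables.

Throughout, $d$ is an upper bound on domain size and $r\ge2$ is an upper bound on the *arity*, the size of a nogood. An instance is *binary* if its arity is at most 2. Two values *conflict* if they form a nogood.

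For a set $U$ of values, the *sub-instance* $\mathcal P[U]$ consists of the values in $U$, their variables, and the nogoods contained in $U$. We write $\mathcal P_k$ for $\mathcal P[D_1\cup\dots\cup D_k]$. A class is *hereditary* if it is closed under isomorphism and under taking sub-instances. For binary constraints, sub-instances are the induced substructures of the coloured micro-structure in the sense of [3]. We write $m\cdot\mathcal H$ for $m$ disjoint copies of an instance $\mathcal H$, with no constraints between copies.

A *box* is a set of values which meets every domain and contains no nogood. Choosing one value for each variable from a box always gives a solution. A box is *maximal* if no other box contains it. A list of boxes is a *cover* if every solution is contained in one of them.

Let $\mathcal C$ be a class of CSP instances and $\mathcal S$ a class of VCSP instances. An instance of $\mathcal C+\mathcal S$ consists of some $\mathcal P\in\mathcal C$ and an objective function from $\mathcal S$ on the same variables and domains. The task is to minimise this function over the solutions of $\mathcal P$. We call $\mathcal S$ *tractable* if its instances can be solved in polynomial time.

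**Lemma 2.1.** *If $\mathcal S$ is conservative and tractable, then an instance of $\mathcal C+\mathcal S$, given together with a cover, can be solved in time polynomial in the size of the instance and the cover.*

*Proof.* Restrict the domains to each box in turn, run the algorithm for $\mathcal S$, and keep the best result. □

Our hardness results use a single class, denoted $\mathrm{Cut}$. Each domain has at most two values, labelled by distinct elements of $\{0,1\}$. The unary costs are arbitrary non-negative rationals, and each binary cost function charges a non-negative amount when two variables receive different labels. This class is submodular and conservative, and is solved by a minimum cut computation.

We will use Ramsey's theorem [11] as follows. A *block* is a list of values. Consider a sequence of blocks of equal length. Its *type* records which positions hold the same value, which hold values of the same variable, and which sets of at most $r$ positions hold a nogood. The sequence is *homogeneous* if all its subsequences of $r$ blocks have the same type.

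For fixed $r$ and block length, every sufficiently long sequence has a homogeneous subsequence of any prescribed length. Each recorded fact involves at most $r$ blocks. Hence, in a homogeneous sequence, all subsequences of $m\ge r$ blocks have the same type, and this type is determined by $m$ and the type of $r$ blocks.

## 3 Independent knots

A knot is a local reason why two assignments cannot share a box.

**Definition 3.1.** *A* knot *is a pair $p^0,p^1$ of consistent assignments with the same scope such that $p^0\cup p^1$ contains a nogood with that scope. We call $p^0$ and $p^1$ its* sides. *Knots $K_1,\dots,K_m$ are* independent *if*
$$p_1^{\sigma_1}\cup\dots\cup p_m^{\sigma_m}$$
*is a consistent assignment for every $\sigma\in\{0,1\}^m$. We write $\kappa(\mathcal P)$ for the largest number of independent knots in $\mathcal P$.*

Passing to a sub-instance cannot increase $\kappa$. For fixed $k$ and $r$, the condition $\kappa(\mathcal P)\le k$ can be tested in polynomial time. Note that if the sides of one of several independent knots differ on a variable, then that variable occurs in none of the other knots.

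Let $\mathsf{NAND}$ be the instance with two Boolean variables and the nogood $(1,1)$. Let $\mathsf{XOR}$ be the instance with two Boolean variables and the nogoods $(1,1)$ and $(0,0)$.

**Lemma 3.2.** *In a hereditary class of binary instances, $\kappa$ is unbounded if, and only if, the class contains $m\cdot\mathsf{NAND}$ for all $m$ or $m\cdot\mathsf{XOR}$ for all $m$.*

*Proof.* A binary knot has sides $\{a,b'\}$ and $\{a',b\}$, where $a$ conflicts with $b$. Necessarily $a\ne a'$ and $b\ne b'$. These four values induce $\mathsf{XOR}$ if $a'$ conflicts with $b'$, and $\mathsf{NAND}$ otherwise. Such knots are independent exactly when their scopes are disjoint and there is no conflict between different knots. Among $2m$ independent knots, at least $m$ are of the same kind. □

**Example 3.3.** Represent each vertex of a graph by a Boolean variable and each edge by the nogood $(1,1)$. Maximal boxes correspond to maximal independent sets, and independent knots to induced matchings.

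For $K_{q,q}$ we have $\kappa=1$ and two maximal boxes. Nevertheless, backtracking in any fixed variable order meets exponentially many dead ends, since the value 1 of the last variable fails against every non-zero assignment to the opposite side.

Split graphs also have $\kappa\le1$. Their maximal independent sets have unbounded VC-dimension, since the clique may contain one vertex for each possible neighbourhood in the independent part. So the Sauer–Shelah lemma does not directly bound the number of boxes.

**Example 3.4.** Take Boolean variables $x_i,y_i$ for $i=1,\dots,q$, with constraints $y_i\rightarrow x_i$ and $\neg x_i\vee\neg x_j$ for $i\neq j$. Every knot has a side which sets some $x_i$ to 1, so $\kappa=1$. However, the graph of conflicts has an induced matching of size $q$, and hence at least $2^q$ maximal independent sets. Nearly all of them miss a domain. So the theorem of [8, 9, 10] does not directly apply either.

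## 4 Polynomial number of boxes

In this section $d$ and $r$ are fixed. We first replace independent knots by a weaker configuration which is easier to find. We then show that any instance with many maximal boxes contains it.

### 4.1 Shattered nogoods

**Definition 4.1.** *A sequence of nogoods $f_1,\dots,f_M$ is* shattered *if we can write $f_i=g_i^0\cup g_i^1$ so that, for every $\sigma\in\{0,1\}^M$, some box contains $g_1^{\sigma_1}\cup\dots\cup g_M^{\sigma_M}$.*

The box gives values to the whole scope of $f_i$, but those outside $g_i^{\sigma_i}$ may depend on all of $\sigma$. The next lemma removes this dependence.

**Lemma 4.2.** *For every $m$ there is $M=M(m,d,r)$ such that any instance with a shattered sequence of length $M$ has $m$ independent knots.*

*Proof.* We may assume $m\ge r$. Subsequences of a shattered sequence are shattered.

Choose one value for each variable uniformly at random. Each $f_i$ lies in the chosen set with probability at least $d^{-r}$. So we may pass to a subsequence, of length at least $Md^{-r}$, whose union is an assignment. For this subsequence, each set $\bigcup_i g_i^{\sigma_i}$ is an assignment inside a box, and therefore extends to a solution.

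Let block $i$ list all values of the variables in the scope of $f_i$. It has length at most $rd$. If $M$ is large enough, we may pass to a homogeneous subsequence of $2m4^{rd}$ blocks of equal length, in which $g_i^0$ and $g_i^1$ occupy positions that do not depend on $i$.

Let $s$ be a solution for the alternating pattern $\sigma=0101\dots01$. In each block, $s$ occupies some set of positions. Group the blocks into consecutive pairs. There are sets of positions $\pi^0,\pi^1$ and $m$ pairs in each of which $s$ occupies $\pi^0$ in the first block and $\pi^1$ in the second.

For $i=1,\dots,m$ and $\varepsilon\in\{0,1\}$, let $p_i^\varepsilon$ be the set of values at positions $\pi^\varepsilon$ of block $i$. It assigns the whole scope of $f_i$ and contains $g_i^\varepsilon$, so $f_i\subseteq p_i^0\cup p_i^1$.

Given $\tau\in\{0,1\}^m$, take from the $i$th of our $m$ pairs its first block if $\tau_i=0$ and its second block otherwise. In these blocks, the values at positions $\pi^{\tau_i}$ all belong to $s$, so they form a consistent assignment. By homogeneity, so does $\bigcup_i p_i^{\tau_i}$. Hence the pairs $p_i^0,p_i^1$ are independent knots. □

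### 4.2 Boxes containing a given solution

The boxes containing a fixed solution behave like the independent sets of a hypergraph. The following proof adapts the counting argument known for graphs [8, 10, 12].

**Lemma 4.3.** *If $\mathcal P$ has no shattered sequence of length $M$, then each solution lies in at most $N^{r3^rM}$ maximal boxes.*

*Proof.* Let $\mathcal I$ be a non-empty family of subsets of a set of at most $N$ elements. Suppose that $\mathcal I$ is closed under taking subsets, and that its minimal non-members have size at most $r$.

A *chain* of length $k$ consists of disjoint sets $e_1,\dots,e_k$ and distinct elements $u_i,w_i\in e_i$ satisfying the following conditions, where $e_i^0=e_i-u_i$ and $e_i^1=e_i-w_i$:

1. $\bigcup_i e_i^{\sigma_i}\in\mathcal I$ for every $\sigma\in\{0,1\}^k$;
2. for each $i$ there is $\sigma^i$ such that $e_i\cup\bigcup_{j<i}e_j^{\sigma^i_j}\notin\mathcal I$.

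We claim that if there is no chain of length $k+1$, then $\mathcal I$ has at most $N^{rk}$ maximal members. We use induction on $k$.

Add the elements of the ground set one at a time, and follow the maximal members of $\mathcal I$ within the current set $U$. Initially there is one. When $w$ is added, call a maximal member $I$ *new* if $I-w$ was not maximal before. The map $I\mapsto I-w$ is injective on maximal members. So the count increases by at most the number of new ones.

If $I$ is new, then $w\in I$ and there is $u\in U\setminus I$ with $I-w+u\in\mathcal I$. The set $I+u$ contains a minimal non-member $e$, which must contain both $u$ and $w$. Put
$$\mathcal J=\{J\subseteq U\setminus e:\ J\cup(e-u)\in\mathcal I\ \text{ and }\ J\cup(e-w)\in\mathcal I\}.$$
Then $I\setminus e$ is a maximal member of $\mathcal J$, and together with $(e,u,w)$ it determines $I$. The minimal non-members of $\mathcal J$ have size at most $r$. Prefixing $(e,u,w)$ to a chain of $\mathcal J$ gives a chain of $\mathcal I$.

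Thus there are no new members if $k=0$. If $k>0$, each triple $(e,u,w)$ accounts for at most $N^{r(k-1)}$ new members. There are fewer than $N^r$ triples, which proves the claim.

Now let $t$ be a solution. Let $\mathcal I$ consist of the sets $I$ of values outside $t$ for which $I\cup t$ is a box. It suffices to show that $\mathcal I$ has no chain of length $3^rM$.

Suppose it has one. By condition 2, for each $i$ there is a nogood
$$f_i\subseteq t\cup e_i\cup\bigcup_{j<i}e_j^{\sigma^i_j}.$$
By condition 1, $f_i$ contains $u_i$ and $w_i$. So it meets at most $r-2$ of the sets $e_j$ with $j<i$.

Label each index independently and uniformly with $0$, $1$ or $*$. Call $i$ *good* if its label is $*$ and every $j<i$ with $e_j\cap f_i\neq\emptyset$ has label $\sigma^i_j$. This has probability at least $3^{-r}$, so some labelling has at least $M$ good indices.

For good $i$, put $g_i^0=f_i-u_i$ and $g_i^1=f_i-w_i$. Any choice of $\sigma_i$ for the good indices extends to a vector $\sigma$ which agrees with all labels $0$ and $1$. The box $t\cup\bigcup_j e_j^{\sigma_j}$ then contains $g_i^{\sigma_i}$ for every good $i$. This gives a shattered sequence of length $M$, a contradiction. □

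### 4.3 The general case

We now come to the key lemma. We sort the maximal boxes with a decision tree until those in each leaf share a solution. If there are very many boxes, then a few values can predict only a small part of a typical path. This allows us to reverse several answers on the path, working from the last to the first, while keeping the values that explain the others.

**Lemma 4.4.** *If $\mathcal P$ has no shattered sequence of length $M$, then it has at most $N^c$ maximal boxes, where $c$ depends only on $M$, $d$ and $r$.*

*Proof.* Let $\mathcal B$ be the set of maximal boxes, which we may assume is non-empty. Put
$$L=\ln|\mathcal B|,\qquad \Lambda=r3^rM\ln N,\qquad \lambda=rM\ln(N+1)+\ln\bigl(8(d+1)M\bigr).$$
It suffices to derive a contradiction from
$$L>\max\{2\Lambda,\ 4(d+1)M3^M\lambda\}.$$

*The tree.* Each node is a non-empty subset $\mathcal F$ of $\mathcal B$, and the root is $\mathcal B$. If every domain has a value common to all members of $\mathcal F$, then $\mathcal F$ is a leaf. Its members then share a solution, so $|\mathcal F|\le e^\Lambda$ by Lemma 4.3.

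Otherwise, take a domain with no common value, and a value $b$ in it which belongs to at least $|\mathcal F|/d$ members. The children of $\mathcal F$ are $\mathcal F^+$, the members containing $b$, and $\mathcal F^-$, the others. Both are non-empty.

A step from $\mathcal F$ to a child $\mathcal F'$ has *weight* $\ln(|\mathcal F|/|\mathcal F'|)$. It is *negative* if $\mathcal F'=\mathcal F^-$. Each $B\in\mathcal B$ follows a path from the root to a leaf, whose total weight lies between $L-\Lambda\ge L/2$ and $L$. Let $W(B)$ be the total weight of the negative steps on this path.

Consider an internal node and let $p=|\mathcal F^-|/|\mathcal F|\le1-1/d$. Since $\ln(1/p)\ge1-p\ge1/d$, we have
$$(1-p)\ln\frac1{1-p}\ \le\ p\ \le\ d\,p\ln\frac1p .$$
Multiply by $|\mathcal F|/|\mathcal B|$ and sum over the internal nodes. For uniformly random $B$, this shows that the negative steps carry at least a fraction $1/(d+1)$ of the expected total weight. So the mean of $W(B)$ is at least $L/(2(d+1))$. Since $W(B)\le L$, it follows that
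$$\Pr\left[W(B)\ge\frac{L}{4(d+1)}\right]\ \ge\ \frac1{4(d+1)}. \tag{1}$$

*Forced steps.* Let $\mathcal E\subseteq\mathcal B$. The negative step from $\mathcal F$ is *forced by $\mathcal E$* if $\mathcal F^+\cap\mathcal E=\emptyset$. Let $\phi_{\mathcal E}(B)$ be the total weight of the forced steps on the path of $B$. We have the following form of Kraft's inequality:
$$\sum_{B\in\mathcal E}e^{\phi_{\mathcal E}(B)}\le|\mathcal B|. \tag{2}$$
To prove it, we show by induction from the leaves that the corresponding sum for the subtree at $\mathcal F$ is at most $|\mathcal F|$. At a leaf the sum is $|\mathcal F\cap\mathcal E|$. If the negative step from $\mathcal F$ is forced, the sum is at most $(|\mathcal F|/|\mathcal F^-|)\cdot|\mathcal F^-|$. Otherwise it is at most $|\mathcal F^+|+|\mathcal F^-|$.

*Choosing a box.* We define $\mathcal B=\mathcal B_0\supseteq\mathcal B_1\supseteq\dots\supseteq\mathcal B_M$. For a set $Z$ of at most $rM$ values, let $\mathcal B_\ell[Z]$ be the set of members of $\mathcal B_\ell$ containing $Z$. To obtain $\mathcal B_{\ell+1}$ from $\mathcal B_\ell$, delete, for every such $Z$, each $B\in\mathcal B_\ell[Z]$ with $\phi_{\mathcal B_\ell[Z]}(B)>\lambda$.

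By (2), each pair $(Z,\ell)$ causes at most $e^{-\lambda}|\mathcal B|$ deletions. The total number deleted is therefore at most
$$M(N+1)^{rM}e^{-\lambda}|\mathcal B|=\frac{|\mathcal B|}{8(d+1)}.$$
By (1), we can fix a box $B\in\mathcal B_M$ with $W(B)>M3^M\lambda$.

*Choosing the nogoods.* From now on, $j$ ranges over the negative steps on the path of $B$. Let $\mathcal F_j$ be the node at which step $j$ starts, and let $b_j$ be the value tested there. Since $B$ is maximal and $b_j\notin B$, there is a nogood $f_j$ with $b_j\in f_j\subseteq B+b_j$. Put $g_j^0=f_j-b_j\subseteq B$ and $g_j^1=\{b_j\}$.

For $|Z|\le rM$ and $0\le\ell<M$, call $j$ *bad for $(Z,\ell)$* if
$$\mathcal F_j^-\cap\mathcal B_{\ell+1}[Z]\neq\emptyset\quad\text{and}\quad\mathcal F_j^+\cap\mathcal B_\ell[Z]=\emptyset .$$
The steps which are bad for $(Z,\ell)$ have total weight at most $\lambda$. Indeed, let $j$ be the last of them and take $B'\in\mathcal F_j^-\cap\mathcal B_{\ell+1}[Z]$. All these steps lie on the path of $B'$ and are forced by $\mathcal B_\ell[Z]$. The bound follows because $B'$ was not deleted from $\mathcal B_\ell$.

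Choose steps $j_1,\dots,j_M$ independently, with probabilities proportional to their weights. For disjoint $I_0,I_1\subseteq\{1,\dots,M\}$, let
$$Z(I_0,I_1)=\bigcup_{i\in I_0}g^0_{j_i}\ \cup\ \bigcup_{i\in I_1}g^1_{j_i}.$$
This set has at most $rM$ values, and it is independent of $j_i$ whenever $i\notin I_0\cup I_1$. There are fewer than $M3^M$ such triples $(i,I_0,I_1)$, and $\lambda/W(B)<1/(M3^M)$. Hence we can fix $j_1,\dots,j_M$ so that

$$j_i\text{ is not bad for }\bigl(Z(I_0,I_1),\,M-|I_1|-1\bigr)\text{ whenever }i\notin I_0\cup I_1. \tag{3}$$

These steps are distinct. For if $j_i=j_{i'}$ with $i\ne i'$, then $j_i$ is bad for $(g^0_{j_{i'}},M-1)$, because $B$ contains $g^0_{j_i}$ and no box contains $f_{j_i}$.

*Shattering.* Let $\sigma\in\{0,1\}^M$, and let $I_0$ be the set of indices at which $\sigma$ is 0. List the other indices as $i_1,\dots,i_q$, so that the steps $j_{i_1},\dots,j_{i_q}$ run from the latest to the earliest. Write $Z_h=Z(I_0,\{i_1,\dots,i_h\})$.

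We construct boxes $B_h\in\mathcal B_{M-h}[Z_h]$ for $h=0,\dots,q$, with $B_h\in\mathcal F^+_{j_{i_h}}$ for $h\ge1$. Start with $B_0=B$.

Given $B_h$ with $h<q$, put $j=j_{i_{h+1}}$. Then $B_h\in\mathcal F_j^-$, because either $B_h=B$ or $B_h$ leaves the path of $B$ only after step $j$. By (3), there is a box $B_{h+1}\in\mathcal F_j^+\cap\mathcal B_{M-h-1}[Z_h]$. It contains $b_j$, and hence $Z_{h+1}$.

The final box $B_q$ contains $\bigcup_i g_{j_i}^{\sigma_i}$. So $f_{j_1},\dots,f_{j_M}$ is shattered, a contradiction. □

### 4.4 Algorithm

We list the maximal boxes one variable at a time, in the manner of the classical algorithms for maximal independent sets [13].

**Lemma 4.5.** *Suppose that every sub-instance of $\mathcal P$ has at most $\beta$ maximal boxes. For fixed $d$ and $r$, the maximal boxes of $\mathcal P$ can be listed in time polynomial in $N$ and $\beta$.*

*Proof.* We use induction on the arity. If all nogoods are unary, the values which are not forbidden form the only candidate.

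Otherwise, we compute the lists for $\mathcal P_0,\dots,\mathcal P_n$ in turn, starting with the empty box. Let $B$ be a maximal box of $\mathcal P_{k-1}$, and let $A\subseteq D_k$ be non-empty and contain no nogood. Form the instance $\mathcal Q(B,A)$ whose set of values is $B$ and whose nogoods are the sets $f\setminus A$, for the nogoods $f\subseteq B\cup A$ of $\mathcal P$. Every such $f$ meets $A$, so $\mathcal Q(B,A)$ has smaller arity.

If $C$ is a maximal box of a sub-instance $\mathcal Q(B,A)[U]$, then $C\cup A$ is a maximal box of $\mathcal P[U\cup A]$. So the bound $\beta$ also holds for $\mathcal Q(B,A)$, and we can list its maximal boxes by induction.

Every maximal box of $\mathcal P_k$ has the form $C\cup A$, where $A\subseteq D_k$ and $C$ is a box of $\mathcal P_{k-1}$. Extend $C$ to a maximal box $B$ of $\mathcal P_{k-1}$. Then $C$ is a maximal box of $\mathcal Q(B,A)$. It therefore suffices to try the at most $2^d\beta$ pairs $(B,A)$, and to discard repeated and non-maximal results. The recursion has depth at most $r$. □

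**Theorem 4.6.** *For all $k,d,r$ there is a constant $c$ with the following property. Every instance with domain size at most $d$, arity at most $r$ and $\kappa\le k$ has at most $N^c$ maximal boxes, and these can be listed in polynomial time.*

*Proof.* By Lemma 4.2, no sub-instance has a shattered sequence of length $M(k+1,d,r)$. Apply Lemma 4.4 to each sub-instance, and then Lemma 4.5. □

### 4.5 Maximality

We now show that the bound on $\kappa$ cannot be relaxed. This part needs no bound on domain size.

**Theorem 4.7.** *Let $\mathcal C$ be a hereditary class of arity at most $r$ in which $\kappa$ is unbounded. For every $m$, some instance in $\mathcal C$ with at most $rm$ variables has no cover with fewer than $2^m$ boxes. Moreover, $\mathcal C+\mathrm{Cut}$ is NP-hard.*

*Proof.* Consider the sub-instance induced by the sides of $m$ independent knots. Each of the $2^m$ choices of sides is a solution. The union of any two of these solutions contains a nogood, so no box contains both. This proves the first statement.

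For a reduction we must be able to construct such instances. Represent a knot by a block of length $3r$ which lists its two sides and its nogood, each padded with repetitions to length $r$. By Ramsey's theorem, members of $\mathcal C$ contain arbitrarily long homogeneous sequences of independent knots. There are finitely many types of $r$ blocks, so one type occurs for every length $m\ge r$. Fix this type. It determines an instance $\mathcal Q_m\in\mathcal C$, induced by $m$ independent knots, which can be written down in time polynomial in $m$.

Let $f_i$ be the nogood of the $i$th knot. A variable on which $p_i^0$ and $p_i^1$ differ belongs to no other knot and has two values in $\mathcal Q_m$. Label the value in $f_i$ with 1 and the other with 0. All remaining variables of $\mathcal Q_m$ have a single value.

Among the two-valued variables of knot $i$, let $X_i$ be those on which $f_i$ agrees with $p_i^0$, and let $Y_i$ be the others. Both sets are non-empty, since the sides are consistent. The side $p_i^0$ is 1 on $X_i$ and 0 on $Y_i$, and $p_i^1$ is the reverse. Setting all of $X_i\cup Y_i$ to 1 is forbidden. Choose $x_i\in X_i$ and $y_i\in Y_i$.

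We reduce from Max-Cut, which is NP-hard [14]. Let $G$ be a graph on $\{1,\dots,m\}$, where $m\ge r$, with edge set $E$. Put $T=|E|+1$ and add the following costs to $\mathcal Q_m$:

- $T$ if $x_i=0$, and $T$ if $y_i=0$;
- $2T$ for each variable of $X_i$ which differs from $x_i$, and for each variable of $Y_i$ which differs from $y_i$;
- $1$ if $x_i\neq y_j$, for each edge $ij\in E$ with $i<j$.

This objective function belongs to $\mathrm{Cut}$. In a solution, knot $i$ pays $T$ under the first two rules if its variables take one of its sides, and at least $2T$ otherwise. Every choice of sides is feasible and $T>|E|$, so an optimal solution takes a side of each knot.

In such a solution $y_j=1-x_j$, so the edge $ij$ pays 1 exactly when $x_i=x_j$. The optimum is therefore $mT+|E|$ minus the size of a maximum cut of $G$. □

Every solution lies in a maximal box. Hence Lemma 2.1 and Theorems 4.6 and 4.7 give our main result.

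**Theorem 4.8.** *Let $\mathcal C$ be a hereditary class of CSP instances of bounded arity and bounded domain size.*

1. *If $\kappa$ is bounded on $\mathcal C$, then the instances of $\mathcal C$ have polynomially many maximal boxes, and $\mathcal C+\mathcal S$ is tractable for every conservative tractable class $\mathcal S$.*
2. *Otherwise, there are instances of $\mathcal C$ whose covers need exponentially many boxes, and $\mathcal C+\mathrm{Cut}$ is NP-hard.*

Thus, assuming $\mathrm P\ne\mathrm{NP}$, such a class preserves tractability if, and only if, its instances have covers of polynomial size. For binary constraints, Lemma 3.2 shows that the second case holds exactly when $\mathcal C$ contains every $m\cdot\mathsf{NAND}$ or every $m\cdot\mathsf{XOR}$.

## 5 Unbounded domains

In this section all instances are binary and the domain size is arbitrary. The number of maximal boxes is no longer the right measure: one disequality constraint on $d$ values has $\kappa=1$ and $2^d-2$ maximal boxes. We therefore construct covers directly. Both algorithms below first delete the values forbidden by unary nogoods.

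### 5.1 One forbidden substructure

Let $\mathsf V$ be the instance with domains $\{a\}$ and $\{b,b'\}$ and the single nogood $\{a,b\}$. The next proof uses a covering form of Farber's argument [12]; a similar device is used for graphs in [15].

**Lemma 5.1.** *If a binary instance $\mathcal P$ has no sub-instance isomorphic to $m\cdot\mathsf V$, where $m\ge1$, then a cover with at most $N^{3(m-1)}$ boxes can be found in time $N^{O(m)}$.*

*Proof.* We use induction on $m$. Starting with the empty box, we turn a cover of $\mathcal P_{k-1}$ into a cover of $\mathcal P_k$ in two steps.

1. Extend each box $B$ by all values of $D_k$ which have no conflict with $B$. Discard $B$ if there are none.
2. Consider each copy $\{a,b,b'\}$ of $\mathsf V$ with $a\in D_k$ and $b,b'\in D_j$ for some $j<k$. Delete from $\mathcal P_{k-1}$ the variable $v_j$ and all values conflicting with $a$, $b$ or $b'$. If no remaining variable loses all its values, the result has no copy of $(m-1)\cdot\mathsf V$. Cover it recursively, add $a$ and $b'$ to each box, and append these boxes to the list.

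When $m=1$ the second step does nothing.

Let $s$ be a solution of $\mathcal P_k$, let $a$ be its value for $v_k$, and let $B$ be a box of the previous cover containing $s-a$. If $a$ has no conflict with $B$, the first step covers $s$.

Otherwise $a$ conflicts with some $b\in B\cap D_j$. Let $b'$ be the value of $s$ for $v_j$. Then $\{a,b,b'\}$ induces $\mathsf V$. The other values of $s$ conflict with neither $a$ nor $b'$, since $s$ is a solution. They do not conflict with $b$, since $B$ is a box. So the second step covers $s$.

Only the second step lengthens the list, and over all $k$ it considers fewer than $N^3$ triples. The bounds follow. □

**Theorem 5.2.** *Let $\mathcal H$ be a binary instance, and let $\mathcal C$ be the class of binary instances, of any domain size, with no sub-instance isomorphic to $\mathcal H$. If $\mathcal H$ is a sub-instance of some $m\cdot\mathsf V$, then $\mathcal C+\mathcal S$ is tractable for every conservative tractable class $\mathcal S$. Otherwise $\mathcal C+\mathrm{Cut}$ is NP-hard.*

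*Proof.* The first statement follows from Lemmas 5.1 and 2.1.

For the second, by Theorem 4.7 we need only consider the case in which $\kappa$ is bounded on $\mathcal C$. By Lemma 3.2, $\mathcal H$ is then a sub-instance of both $m\cdot\mathsf{NAND}$ and $m\cdot\mathsf{XOR}$ for some $m$. So each variable of $\mathcal H$ has at most two values and is constrained with at most one other variable.

A constrained pair is a sub-instance of $\mathsf{NAND}$, so it has exactly one conflict. It is also a sub-instance of $\mathsf{XOR}$, so it has at most three values. Hence it is a sub-instance of $\mathsf V$, as is each unconstrained variable. Thus $\mathcal H$ is a sub-instance of a disjoint union of copies of $\mathsf V$. □

**Remark 5.3.** The patterns of [3, Example 4.1] are sub-instances of some $m\cdot\mathsf V$, and the rule of [3, Example 4.5] excludes $2\cdot\mathsf V$.

More generally, consider a class of ordered instances which is closed under sub-instances with the inherited order. If it has the polynomial number of dead-ends property of [3], then it excludes some $m\cdot\mathsf V$. To see this, take $m\cdot\mathsf V$ in any order, keep the copy containing the last variable, and keep only the two-valued variable of each other copy. This sub-instance has at least $2^{m-1}$ dead ends.

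The converse fails, since the instances for $K_{q,q}$ in Example 3.3 exclude $2\cdot\mathsf V$.

### 5.2 Quasi-polynomial number of dead ends

Consider backtracking which branches on a value $a$ of a variable $v$. The *positive* branch deletes the other values of $v$ and all values conflicting with $a$. The *negative* branch deletes $a$. A leaf is either a dead end, where a domain is empty, or a box. The boxes at the leaves partition the solutions.

To choose $a$, we use the halving argument by which Alon, Hanneke, Holzman and Moran disambiguate partial concept classes [16].

**Theorem 5.4.** *For a binary instance with $\kappa\le k$, where $k\ge1$, a search tree with $N^{O(k\log N)}$ leaves can be built in time $N^{O(k\log N)}$.*

*Proof.* Suppose first that the current instance has no knot. Establish arc consistency. If no domain becomes empty, then no conflict remains, since a conflict together with supports for its two values would give a knot. So we have reached a leaf.

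Otherwise, let $K$ be a knot with sides $p^0,p^1$. Let $\mathcal K$ be the collection of all sets of independent knots in the current instance, including the empty set. It has at most $(N^4+1)^k$ members and can be listed in time $N^{O(k)}$.

For a value $a$, let $\mathcal K_a$ consist of the members all of whose values survive the positive branch on $a$. Put $\mathcal K^\varepsilon=\bigcap_{a\in p^\varepsilon}\mathcal K_a$. A binary knot uses two values of each of its variables. So the members of $\mathcal K^\varepsilon$ avoid the scope of $K$, and they have no conflict with $p^\varepsilon$.

Adding $K$ to a member of $\mathcal K^0\cap\mathcal K^1$ therefore gives a member of $\mathcal K$ outside $\mathcal K^0\cup\mathcal K^1$. Hence
$$|\mathcal K|\ \ge\ |\mathcal K^0\cup\mathcal K^1|+|\mathcal K^0\cap\mathcal K^1|\ =\ |\mathcal K^0|+|\mathcal K^1| .$$
Thus $|\mathcal K^\varepsilon|\le|\mathcal K|/2$ for some $\varepsilon$. One of the two values $a\in p^\varepsilon$ then satisfies $|\mathcal K_a|\le\frac34|\mathcal K|$, and we branch on it.

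Each branch deletes a value, so a path has at most $N$ branches. No branch increases $|\mathcal K|$, and $|\mathcal K|\ge1$. So at most $\ell=k\log_{4/3}(N^4+1)$ branches on a path are positive. There are therefore at most $(N+1)^\ell$ leaves. □

Together with Lemmas 2.1 and 3.2 and Theorem 4.7, this gives the following classification.

**Corollary 5.5.** *Let $\mathcal C$ be a hereditary class of binary instances of any domain size. If $\mathcal C$ contains every $m\cdot\mathsf{NAND}$ or every $m\cdot\mathsf{XOR}$, then $\mathcal C+\mathrm{Cut}$ is NP-hard. Otherwise, $\mathcal C+\mathcal S$ can be solved in quasi-polynomial time for every conservative tractable class $\mathcal S$, and the solutions of an instance of $\mathcal C$ can be counted in quasi-polynomial time.*

## 6 Conclusions

We have determined, assuming $\mathrm P\ne\mathrm{NP}$, which hereditary classes of crisp constraints of bounded arity and domain size can be added to every conservative tractable class. They are the classes with a bounded number of independent knots. Within this setting, decomposition into boxes is the only mechanism, and submodular costs already detect every failure.

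The exponent in Theorem 4.6 comes from Ramsey's theorem and is very large, although the algorithm of Lemma 4.5 does not use it. It would be useful to know its true order.

Two further questions remain open. For binary constraints over unbounded domains, does a bound on $\kappa$ give covers of polynomial size? A positive answer with an efficient construction would replace quasi-polynomial by polynomial time for optimisation in Corollary 5.5. Finally, our results on unbounded domains are restricted to binary constraints, and we do not know whether they extend to higher arities.
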